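# How Contractive Is Contractive Enough? Sharp Thresholds for Unknown Intervention Targets in Cyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the variables that an experiment has perturbed is a basic step in learning a causal system with feedback. Flow-based methods for this task constrain the causal mechanism to have a Lipschitz constant $L<1$, and treat its value as a numerical setting. We show that this value decides whether the targets of an experiment can be recovered. For one shifted node, the critical value is $\ell=\varphi^{-1/2}\approx0.786$, where $\varphi$ is the golden ratio. Below $\ell$, a shift of size $\mu$ among $d$ variables is located from $O(1+\mu^{-2}\log d)$ samples. Above $\ell$, the worst case needs $e^{\Theta(\mu^2)}$ samples, so stronger interventions become harder to locate. For $m\ge2$ shifted nodes, the critical value is $1/\sqrt{2m}$. For scale interventions it is again $\ell$, whatever the number of targets. The results cover nonlinear mechanisms on arbitrary directed graphs and use neither faithfulness nor genericity.

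## 1 Introduction

A perturbation of a system with feedback can reach every variable, including the parents of its target. If the experiment is soft, the graph does not change either. The target then has to be inferred from the way the joint distribution has moved.

SCOUT (Turkoglu et al., 2026) fits a nonlinear cyclic model $X=f(X)+\epsilon$ together with the unknown targets. It requires $f$ to be a Euclidean contraction, which gives a unique equilibrium and a convergent series for the log-determinant. Its training algorithm rescales the mechanisms to be $0.9$-Lipschitz. This constant plays no role in its analysis of target recovery, which rests on $\sigma$-separation.

However, $\sigma$-separation cannot distinguish targets in the same strongly connected component. Any guarantee inside a feedback loop must come from restrictions on the model, and contractivity is one such restriction. We therefore ask: *how small must the Lipschitz constant be for one experiment to reveal its targets?*

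### 1.1 Related Works

**Cyclic models.** Contractive residual flows (Behrmann et al., 2019) were brought to cyclic causal discovery by Sethuraman et al. (2023). Bongers et al. (2021) develop the general theory of solvability and Markov properties. Cycle reversal (Richardson, 1996) and rotation of Gaussian noise (Ghassami et al., 2020) are known sources of observational equivalence. Some of our counterexamples build on them.

**Unknown targets.** For acyclic graphs, targets can be recovered by penalized likelihood under faithfulness (Brouillard et al., 2020), or from score functions in nonlinear additive noise models (Chen et al., 2023). Montagna (2026) identifies nonlinear acyclic graphs from two rescalings of Gaussian noise. Like that work, we compare two models through the map between their noise vectors. For linear cyclic models, backShift (Rothenhäusler et al., 2015) identifies the system from at least three environments when all cycle products are below one.

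**Root cause analysis.** The closest result for a single perturbation is due to Schkoda and Janzing (2026). In generic linear cyclic models, they obtain a shortlist consisting of the targets and those parents of targets that are also descendants of targets. Orchard et al. (2025) justify ranking variables by marginal anomaly scores in polytrees. They also point out the difficulty of probing mechanisms where data are scarce. For diagonally dominant linear systems, it is classical that the perturbed coordinate responds most (Horn and Johnson, 1991, Section 2.5). This can fail for Euclidean contractions. We know of no earlier sharp Lipschitz threshold for target recovery.

### 1.2 Contribution

Let $\ell$ be the positive root of $\ell^4+\ell^2=1$. We establish the following thresholds.

| Experiment | Critical $L$ | Below it | Above it |
|---|---|---|---|
| Shift, one target | $\ell$ | $O(1+\mu^{-2}\log d)$ samples | $e^{\Theta(\mu^2)}$ samples |
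| Shift, $m\ge2$ targets | $1/\sqrt{2m}$ | $O(1+\mu^{-2}\log d)$ samples | not identifiable |
| Scale, any number of targets | $\ell$ | uniformly consistent recovery | no uniformly consistent recovery |

- For one strong shift above $\ell$, we find the optimal length of a shortlist. Away from its jumps, it is $\min\{d,\lfloor(1-L^2)^{-1}\rfloor\}$.
- For scale experiments below $\ell$, we prove a total variation gap against every explanation that omits a true target. The gap does not depend on the dimension, the mechanisms or the noise scales.
- We show that $\ell$ is also the exact threshold for solvability after one mechanism is replaced.
- We give a three-node counterexample to the target-recovery claim in SCOUT's consistency theorem.

### 1.3 Organization

Section 2 defines the model, and Section 3 states the theorems with proof sketches. Section 4 works through examples, and Section 5 concludes. Full proofs are in the appendices.

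## 2 Problem Setup

### 2.1 Structural Equations for Contractive Models

Throughout, $d\ge3$ and $0<L<1$. Norms are Euclidean for vectors and spectral for matrices. We write $x_{-j}$ for $x$ without its $j$-th coordinate, and $\mathbf 1_I$ for the indicator vector of a set $I$.

Let $\mathcal F_L$ be the set of $L$-Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ without self-loops, meaning that $f_j$ does not depend on $x_j$. An *$L$-model* is a system
$$X=f(X)+\epsilon,\qquad f\in\mathcal F_L,$$
where $\epsilon$ has independent coordinates. By Banach's fixed point theorem, the *residual map* $F=\mathrm{id}-f$ is a bijection. It satisfies
$$(1-L)\|x-x'\|\le\|F(x)-F(x')\|\le(1+L)\|x-x'\|.\tag{1}$$

### 2.2 Modeling Interventions

A *soft intervention* with target set $I$ may, for each $i\in I$, change the law of $\epsilon_i$ and replace $f_i$ by $\tilde f_i$, where $\tilde f\in\mathcal F_L$. We write $P_0$ and $P_1$ for the laws of $X$ before and after. If $j\notin I$, then $F_j(X)$ has the same law under both. We study two kinds of intervention that leave $f$ unchanged:

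- **Shift:** $\epsilon_i$ becomes $\epsilon_i+\mu$ for all $i\in I$, where $\mu>0$.
- **Scale:** $\epsilon_i$ becomes $s\epsilon_i$ for all $i\in I$, where $s>1$.

When mechanisms do change, the intervened system mixes coordinates of two contractions. Turkoglu et al. (2026) assume that it stays uniquely solvable. The constant $\ell$ already appears here.

**Proposition 2.1.** *The following holds if and only if $L<\ell$: for all $f,\tilde f\in\mathcal F_L$ and every node $i$, the system with $f_i$ replaced by $\tilde f_i$ has exactly one solution for each noise value.*

An estimator sees $n$ independent samples from each of $P_0$ and $P_1$, and may be randomized. Its goal is to output $I$ without knowing $f$ or the graph.

## 3 Sharp Thresholds for Target Recovery

For shifts, we take $\epsilon\sim N(0,\mathrm{Id})$. Let $R_m$ be the minimax probability of error over $f\in\mathcal F_L$ and $|I|=m$, with $m$, $\mu$ and $L$ known. Let $\delta=\mathbb E_{P_1}X-\mathbb E_{P_0}X$, and let $\hat\delta$ be the corresponding difference of sample means.

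### 3.1 One Shifted Node

Define the increasing sequence
$$L_1=0,\qquad L_2=\ell,\qquad L_k=\sqrt{1-1/k}\quad(k\ge3).$$

**Theorem 3.1.** *Let $1\le k\le d$ and $L_k<L<L_{k+1}$.*

*(a) There is $\alpha=\alpha(L)>0$ such that, with probability at least $1-de^{-\alpha n\mu^2}$, the target is among the $k$ largest coordinates of $\hat\delta$. Hence*
$$R_1\le1-\tfrac1k+de^{-\alpha n\mu^2}.$$

*(b) Let $k\ge2$ and $\beta=4n(k+1)e^{-(L-L_k)^2\mu^2/16}$. For every procedure that lists $r<k$ nodes, there is an experiment in which the list contains the target with probability at most $r/k+\beta$. Hence*
$$R_1\ge1-\tfrac1k-\beta.$$

*(c) For any fixed $d$ and $L<1$, we have $R_1\to0$ as $\mu\to\infty$ with $n\ge e^{\mu^2}$.*

For fixed $n$, the risk therefore tends to exactly $1-1/k$ as $\mu\to\infty$. For fixed $d$ and $L>\ell$, reaching error $1/4$ takes $e^{\Theta(\mu^2)}$ samples.

*Proof (Sketch).* The target carries at least a fraction $1-L^2$ of the squared response. Since there are no self-loops, any other node carries at most $L^2/(1+L^2)$. These fractions meet at $L=\ell$. At $L_k$, shifts at $k$ different nodes can produce the same response. Above $L_k$, the spare Lipschitz budget lets us flatten all $k$ mechanisms around both data clouds. The models then differ only where samples are exponentially rare. ∎

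### 3.2 Several Shifted Nodes

**Theorem 3.2.** *Let $2\le m<d$.*

*(a) If $L<1/\sqrt{2m}$, the targets are the $m$ largest coordinates of $\delta$, and $R_m\le md\,e^{-\alpha n\mu^2}$ for some $\alpha=\alpha(L,m)>0$.*

*(b) If $L\ge1/\sqrt{2m}$, two linear $L$-models with different target sets of size $m$ produce the same pair $(P_0,P_1)$. Hence $R_m\ge1/2$ for all $n$ and $\mu$.*

*Proof (Sketch).* The response lies in a ball centered on a multiple of $\mathbf 1_I$. The balls for two target sets first touch at $L=1/\sqrt{2m}$. We realize the touching point by a normal matrix with zero diagonal and by its transpose. Normality makes the two covariance matrices equal. ∎

### 3.3 Scale Interventions

Here the target noises are $\epsilon_i=\sigma_i\xi_i$, with arbitrary $\sigma_i>0$ and with $\xi_i$ of density $q$. The other noises have arbitrary laws.

**Assumption 3.3.** The density $q$ is nondecreasing on $(-\infty,0)$, and positive and nonincreasing on $(0,\infty)$. Moreover, $q(u/s)/q(u)\to\infty$ as $u\to+\infty$.

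This covers the Gaussian, exponential and Gumbel noises of Turkoglu et al. (2026). A *rival* is any soft intervention on any $L$-model whose target set omits a node of $I$. It may change mechanisms and use any noise laws. If its distributions are $Q_0$ and $Q_1$, set
$$\tau=\max\{\mathrm{TV}(P_0,Q_0),\mathrm{TV}(P_1,Q_1)\},\qquad c=\frac{\sqrt{1-L^2}-L^2}{1+L}.$$
Note that $c>0$ exactly when $L<\ell$.

**Theorem 3.4.** *Consider scale experiments with $m$ targets under Assumption 3.3.*

*(a) If $L<\ell$, every rival has $\tau\ge\eta$, where $\eta=\eta(L,q,s,m)>0$. For Gaussian, exponential and Gumbel noise, $\eta\ge e^{-Cm}$ with $C=C(L,s)$.*

*(b) If $L<\ell$ and $s>c^{-2}$, then $\eta$ can be chosen independently of $m$.*

*(c) If $s^2\le1+L^2$, there are Gaussian experiments and rivals with $\tau\le e^{-\Omega(m)}$ as $m\to\infty$.*

*(d) If $L\ge\ell$, there is an experiment with a rival for which $\tau=0$.*

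Below $\ell$, every soft intervention that reproduces the data must therefore target all of $I$. In particular, $I$ is the unique smallest explanation.

*Proof (Sketch).* Let $F$ and $G$ be the residual maps of two $L$-models. If $L<\ell$, raising $F_i$ with $F_{-i}$ fixed raises $G_i$ at rate at least $c$, and the same holds with $F$ and $G$ exchanged. Independence of the noises then ties the upper tail of $G_i$ to that of $F_i$. Scaling $F_i$ inflates this tail, so the law of $G_i$ cannot be invariant. ∎

The example in (d) has noiseless non-target nodes. The threshold persists when all variances are positive. Let $\mathcal C_L$ consist of the scale experiments with a fixed $d$ and $s$, any target set, and $f\in\mathcal F_L$ with $\|f(0)\|\le1$. Their noises are centered Gaussians, with variance $1$ at targets and variance in $(0,1]$ elsewhere.

**Theorem 3.5.** *If $L<\ell$, the minimax probability of error over $\mathcal C_L$ tends to $0$ as $n\to\infty$. If $L>\ell$, it is at least $1/2$ for every $n$, even if the number of targets is known and lies between $1$ and $d-2$.*

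*Proof (Sketch).* The first claim follows from Theorem 3.4(a) and compactness. For the second, we add a very small noise to the example in (d) and conceal it behind a random perturbation of the mechanisms. ∎

## 4 Examples

### 4.1 A Three-Cycle and Its Reversal

For $m=2$, Theorem 3.2(b) gives two $\tfrac12$-models with standard Gaussian noise:
$$
\begin{aligned}
&X_1=-\tfrac12X_2+\epsilon_1,&&X_2=\tfrac12X_3+\epsilon_2,&&X_3=\tfrac12X_1+\epsilon_3,&&I=\{1,3\};\\
&X_1=\tfrac12X_3+\epsilon_1,&&X_2=-\tfrac12X_1+\epsilon_2,&&X_3=\tfrac12X_2+\epsilon_3,&&I=\{2,3\}.
\end{aligned}
$$
Put $z=(1,1,-1)$. Both have $P_0=N(0,\Sigma)$ and $P_1=N(\delta,\Sigma)$, where
$$\Sigma^{-1}=\tfrac34\mathrm{Id}+\tfrac12zz^\top,\qquad\Sigma=\tfrac43\mathrm{Id}-\tfrac8{27}zz^\top,\qquad\delta=\tfrac{2\mu}3(1,1,2).$$
Both experiments are solvable, have positive densities with finite entropy, and are $\sigma$-faithful (Appendix B.6). For a model class containing them, the consistency theorem of Turkoglu et al. (2026) would force the estimated target set to be both $\{1,3\}$ and $\{2,3\}$. Its target-recovery claim therefore needs a further hypothesis. The step that fails is the assertion that different target sets induce different $\sigma$-separations.

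### 4.2 The Value $L=0.9$

Since $L_5<0.9<L_6$, a strong single-node shift can be narrowed to five candidates. For $d\ge5$, no shorter list is reliable without exponentially many samples. The bound $0.9$ also does not ensure solvability after one mechanism is replaced. Any bound below $\ell$, such as $0.75$, removes both problems. These are worst-case statements over $\mathcal F_L$, so they do not contradict SCOUT's simulations with one-layer tanh mechanisms.

### 4.3 Negated Mechanisms

SCOUT's third kind of experiment negates the target's mechanism. Here no positive $L$ is small enough. Take $X_1\sim N(0,1)$ and $X_2=LX_1+\epsilon_2$ with $\epsilon_2\sim N(0,1-L^2)$. Negating $f_2$ keeps both variances at $1$ and changes the correlation from $L$ to $-L$. Both laws are symmetric in the two variables, so the reversed model with target $1$ fits equally well.

## 5 Discussion and Conclusion

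The Lipschitz constant of a cyclic model is an identifying assumption, and its critical value depends on the experiment. Shifts require weaker coupling as the number of targets grows, while scale interventions do not. Like contractivity itself, all thresholds refer to fixed units of measurement.

Several questions remain open. We have not determined the limiting risks at the boundary values $L_k$, or the constant in the exponent $\Theta(\mu^2)$. The estimator in Theorem 3.5 comes with no rate or efficient algorithm. Finally, our lower bounds at the scale threshold use very unequal noise variances, and that threshold may be larger when the variances are comparable.

## Appendix

Appendix A describes the possible responses of a contractive system and proves Proposition 2.1. Appendix B proves the theorems. In all constructions, unused nodes are isolated.

## A Responses and Solvability of Contractive Systems

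**Lemma A.1.** *If $y=f(z+x)-f(z)$ with $f\in\mathcal F_L$, then*
$$\|y\|\le L\|x\|\qquad\text{and}\qquad|y_j|\le L\|x_{-j}\|\ \text{ for all }j.\tag{2}$$
*Conversely, if (2) holds, then $y=Bx$ for a matrix $B$ with zero diagonal and $\|B\|\le L$.*

*Proof.* The first claim holds because $f$ is $L$-Lipschitz and $f_j$ ignores coordinate $j$.

For the converse, divide $y$ by $L$, so that (2) holds with constant $1$. We seek a nonnegative matrix $\pi$ with zero diagonal, row sums $y_j^2$, and column sums at most $x_k^2$. By the supply–demand theorem (Gale, 1957), it exists if every set of rows demands no more than the total supply of the columns available to it. For a single row, this is the second condition in (2). Two or more rows have access to all columns, so the first condition suffices.

Set $B_{jk}=\pi_{jk}/(y_jx_k)$ when $\pi_{jk}>0$, and $B_{jk}=0$ otherwise. Then $Bx=y$. For any $v$, the Cauchy–Schwarz inequality gives
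$$(Bv)_j^2\le\sum_{k:\,\pi_{jk}>0}\pi_{jk}\,v_k^2/x_k^2.$$
Summing over $j$ gives $\|Bv\|^2\le\|v\|^2$. ∎

**Lemma A.2.** *Let $2\le k\le d$. Put $p=e_1+e_2+\ell e_3$ if $k=2$, and $p=e_1+\dots+e_k$ if $k\ge3$. For each $i\le k$, there is a matrix $B^{(i)}$ with zero diagonal and zero $i$-th row such that*
$$\|B^{(i)}\|\le L_k,\qquad(\mathrm{Id}-B^{(i)})p=e_i.$$

*Proof.* We check (2) for $x=p$, $y=p-e_i$ and constant $L_k$. For $k=2$, the nontrivial conditions are
$$1+\ell^2\le\ell^2(2+\ell^2),\qquad1\le\ell^2(1+\ell^2),\qquad\ell^2\le2\ell^2.$$
They follow from $\ell^4+\ell^2=1$. For $k\ge3$, the conditions are $k-1\le(1-1/k)k$ and $1\le(k-1)^2/k$, and both hold. Since $y_i=0$, the construction in Lemma A.1 gives a zero $i$-th row. ∎

**Lemma A.3.** *Let $f\in\mathcal F_L$, and suppose $F(x+\Delta)-F(x)=te_i$ with $t>0$. Then:*

1. *$\Delta_i\ge\sqrt{1-L^2}\,\|\Delta\|$ and $\|\Delta\|\ge t/(1+L)$.*
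2. *$|\Delta_j|\le L(1-L^4)^{-1/2}\Delta_i$ for all $j\ne i$.*
3. *If $L<\ell$ and $G=\mathrm{id}-g$ with $g\in\mathcal F_L$, then $G_i(x+\Delta)-G_i(x)\ge ct$.*

*Proof.* The increment of $f$ is $y=\Delta-te_i$. Thus $\|\Delta_{-i}\|=\|y_{-i}\|\le L\|\Delta\|$. Also $t\Delta_i=\langle\Delta,\Delta-y\rangle\ge(1-L)\|\Delta\|^2>0$. Together with (1), these prove part 1.

For $j\ne i$, (2) gives $\Delta_j^2=y_j^2\le L^2(\|\Delta\|^2-\Delta_j^2)$. Hence $\Delta_j^2\le\frac{L^2}{1+L^2}\|\Delta\|^2$, and part 2 follows from part 1.

Finally, applying (2) to $g$ gives
$$G_i(x+\Delta)-G_i(x)\ge\Delta_i-L\|\Delta_{-i}\|\ge\big(\sqrt{1-L^2}-L^2\big)\|\Delta\|\ge ct.\qquad∎$$

**Proof of Proposition 2.1.** Let $L<\ell$, and fix a noise value $\epsilon$. The solutions of the $d-1$ unchanged equations form the curve $t\mapsto F^{-1}(\epsilon+te_i)$. Along it, $x_i-\tilde f_i(x)$ is continuous and increases at rate at least $c$, by Lemma A.3. It therefore takes the value $\epsilon_i$ exactly once.

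Now let $L\ge\ell$, and use Lemma A.2 with $k=2$. Replace the first row of $B^{(1)}$ by that of $B^{(2)}$. The resulting matrix fixes $p$, so the system with zero noise has a line of solutions. ∎

## B Theory

### B.1 Preliminaries

In a shift experiment, put $\Delta=F^{-1}(\epsilon+\mu\mathbf 1_I)-F^{-1}(\epsilon)$, so that $\delta=\mathbb E\Delta$.

A $K$-Lipschitz function $Z$ of a standard Gaussian vector satisfies $\Pr(Z\le\mathbb EZ-t)\le e^{-t^2/(2K^2)}$ (Boucheron et al., 2013, Theorem 5.6). By (1), $\hat\delta_i-\hat\delta_j$ is such a function of the $2n$ noise vectors, with $K=2/((1-L)\sqrt n)$. Therefore, for $\gamma>0$,
$$\delta_i-\delta_j\ge\gamma\mu\quad\Longrightarrow\quad\Pr(\hat\delta_i\le\hat\delta_j)\le e^{-(1-L)^2\gamma^2n\mu^2/8}.\tag{3}$$

### B.2 Proof of Theorem 3.1

**(a)** Let $i$ be the target. Lemma A.3 and Jensen's inequality give
$$\delta_i\ge\mu\sqrt{\frac{1-L}{1+L}},\qquad\sum_{j\ne i}\delta_j^2\le\frac{L^2}{1-L^2}\,\delta_i^2,\qquad\max_{j\ne i}|\delta_j|\le\frac{L}{\sqrt{1-L^4}}\,\delta_i.$$
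Put $\kappa=L/\sqrt{1-L^4}$ if $k=1$, and $\kappa=L/\sqrt{k(1-L^2)}$ if $k\ge2$. In both cases $\kappa<1$, because $L<L_{k+1}$. At most $k-1$ nodes $j\ne i$ have $\delta_j>\kappa\delta_i$.

Apply (3) to the other nodes $j\ne i$, with $\gamma=(1-\kappa)\sqrt{(1-L)/(1+L)}$, and take a union bound. This proves the claim about the list. Choosing uniformly from the list gives the bound on $R_1$.

**(b)** Take $p$ and $B^{(i)}$ from Lemma A.2, and set $\theta=(1-L_k/L)/2$. Define $\psi:\mathbb R^d\to\mathbb R^d$ by
$$\psi_j(x)=\min\Big\{\mu p_j,\ \max\Big\{0,\ \frac{x_j-\theta\mu p_j}{1-2\theta}\Big\}\Big\}.$$
This map acts coordinatewise and is $(L/L_k)$-Lipschitz. Hence $f^{(i)}=B^{(i)}\psi$ belongs to $\mathcal F_L$. For $i\le k$, let experiment $i$ have mechanism $f^{(i)}$ and target $i$.

Call $\epsilon$ *typical* if $|\epsilon_j|\le\theta\mu p_j$ whenever $p_j>0$. For typical $\epsilon$, we have $\psi(\epsilon)=0$ and $\psi(\mu p+\epsilon)=\mu p$. The observational solution is then $X=\epsilon$. The shifted solution is $X=\mu p+\epsilon$, since $\mu B^{(i)}p+\mu e_i=\mu p$. Neither solution depends on $i$.

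Generate all $k$ experiments from the same $2n$ noise vectors. The vector $p$ has at most $k+1$ nonzero entries, each with square above $1/2$. Also $\theta\ge(L-L_k)/2$. By the Gaussian tail bound, all the noise vectors are typical except with probability at most $\beta$.

When they are all typical, the $k$ datasets coincide, and a list of length $r$ is correct in at most $r$ experiments. Averaging over $i$ proves the claim.

**(c)** Let $z$ be the first observational sample. Let $D_j$ be the ball of radius $\rho=(1-L)/8$ around $z+e_j$. Using the remaining samples, output the node $j$ that maximizes the empirical version of $P_1(D_j)/P_0(D_j)$. Output any node if a denominator is zero.

If $i$ is the target, then $dP_1/dP_0=\exp(\mu F_i-\mu^2/2)$. On $D_i$ we have $F_i\ge F_i(z)+1-2\rho$. On $D_j$ with $j\ne i$, we have $F_i\le F_i(z)+L+2\rho$. The population ratio for $i$ thus exceeds all others by a factor of at least $e^{(1-L)\mu/2}$.

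With probability tending to one, $\|F(z)\|\le\sqrt\mu$. By (1), each $F(D_j)$ then contains a ball of radius $(1-L)\rho$ whose center has norm at most $\sqrt\mu+2$. All $2d$ probabilities are consequently at least $\exp(-\mu^2/2-o(\mu^2))$, uniformly in $f$. For $n\ge e^{\mu^2}$, Chebyshev's inequality shows that their relative estimation errors tend to zero in probability. ∎

### B.3 Proof of Theorem 3.2

**(a)** We have $\|\Delta-\mu\mathbf 1_I\|\le L\|\Delta\|$. Completing the square turns this into
$$\Big\|\Delta-\frac{\mu\mathbf 1_I}{1-L^2}\Big\|\le\frac{\mu L\sqrt m}{1-L^2}.$$
For $i\in I$ and $j\notin I$, it follows that $\Delta_i-\Delta_j\ge\mu(1-L\sqrt{2m})/(1-L^2)$. Take expectations and apply (3) to all such pairs.

**(b)** Work in $\mathbb R^{m+1}$. Let $S=\{3,\dots,m+1\}$, $I=S\cup\{1\}$, $I'=S\cup\{2\}$ and $\lambda=1/\sqrt{2m}$. The vectors
$$u=\frac{\mathbf 1_I+\mathbf 1_{I'}}{\sqrt{4m-2}},\qquad v=\frac{e_1-e_2}{\sqrt2},\qquad w=\frac{(m-1)(e_1+e_2)-\mathbf 1_S}{\sqrt{(m-1)(2m-1)}}$$
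are orthonormal. Their orthogonal complement consists of the vectors supported on $S$ with zero sum. Let $\Pi$ be the projection onto it, and define
$$B=\lambda^2\Big(uu^\top+vv^\top-\frac m{m-1}ww^\top-\frac1{m-1}\Pi\Big)+\lambda\sqrt{1-\lambda^2}\,(uv^\top-vu^\top).$$

On the span of $u$ and $v$, the matrix $B$ is $\lambda$ times a rotation. On the complement of that span it is symmetric, with norm $1/(2m-2)\le\lambda$. Thus $B$ is normal and $\|B\|=\lambda$.

Its diagonal vanishes. At nodes $1$ and $2$, and at nodes of $S$, the diagonal entries of $B/\lambda^2$ are respectively
$$\frac1{4m-2}+\frac12-\frac m{2m-1}=0,\qquad\frac2{2m-1}-\frac m{(m-1)^2(2m-1)}-\frac{m-2}{(m-1)^2}=0.$$

Let $A=\mathrm{Id}-B$. Normality gives $A^\top A=AA^\top$, so the models $B$ and $B^\top$ have the same covariance. Moreover,
$$\mathbf 1_I=\sqrt m\big(\sqrt{1-\lambda^2}\,u+\lambda v\big),\qquad\mathbf 1_{I'}=\sqrt m\big(\sqrt{1-\lambda^2}\,u-\lambda v\big).$$
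It follows that $Au=\sqrt{(1-\lambda^2)/m}\,\mathbf 1_I$ and $A^\top u=\sqrt{(1-\lambda^2)/m}\,\mathbf 1_{I'}$. Shifting $I$ in the first model and $I'$ in the second therefore gives the same mean. ∎

### B.4 Proof of Theorem 3.4

For (a) and (b), let $G$ be the rival's observational residual map, and let $i\in I$ be a node that the rival does not target. Rescaling all coordinates by a common factor preserves $\mathcal F_L$, so we may assume $\sigma_i=1$. Let $\xi$ have density $q$.

Put $U=F_i(X)$ and $V=G_i(X)$. The law of $V$ is the same under $Q_0$ and $Q_1$. By Lemma A.3, we can write
$$V=h(U,F_{-i}(X)),\qquad U=h'(V,G_{-i}(X)),$$
where $h$ and $h'$ increase in their first argument at rate at least $c$. The two arguments of $h$ are independent under $P_0$ and under $P_1$. The two arguments of $h'$ are independent under $Q_0$.

**(a)** Choose $a>0$ with $\Pr(|\xi|>a)\le1/8$. Choose $u_0>0$ with $q(u/s)\ge8s^mq(u)$ for all $u\ge u_0$. Set
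$$r=(u_0+a)/c^2,\qquad\eta=\tfrac3{80}\Pr(\xi\ge a+r)>0.$$
We may assume $\tau\le1/8$. Let $v$ be a median of $V$ under $P_0$, and define
$$E=\{V\ge v+cr\},\qquad H=E\cap\{U\ge u_0\}.$$

First, $P_0(V\ge v,\,U\le a)\ge3/8$. By monotonicity, the event $\{h(a,F_{-i}(X))\ge v\}$ has $P_0$-probability at least $3/8$. It is independent of $\{U\ge a+r\}$, and the two events together imply $E$. Hence
$$P_0(E)\ge10\eta.\tag{4}$$

Second, $Q_0(V\le v,\,U\ge-a)\ge3/8-\tau\ge1/4$. Thus the event $\{h'(v,G_{-i}(X))\ge-a\}$ has $Q_0$-probability at least $1/4$. It is independent of $E$ under $Q_0$, and the two together imply $U\ge c^2r-a=u_0$. Hence
$$Q_0(H)\ge Q_0(E)/4.\tag{5}$$

Third, Assumption 3.3 gives $s^{-1}q(u/s)\ge s^{-1}q(u)$ for all $u$. Each scaled noise law is therefore at least $s^{-1}$ times the original law. At node $i$, on $[u_0,\infty)$, this factor improves to $8s^{m-1}$. Multiplying over the $m$ targets gives $P_1(H)\ge8P_0(H)$. Combining this with (5),
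$$Q_0(E)+\tau=Q_1(E)+\tau\ge P_1(E)\ge8P_0(H)\ge2Q_0(E)-8\tau.$$
So $Q_0(E)\le9\tau$ and $P_0(E)\le10\tau$. By (4), $\tau\ge\eta$.

For Gaussian noise, we can take $u_0=O(\sqrt m)$. For standard exponential and Gumbel noise and $u\ge0$, we have $q(u/s)/q(u)\ge e^{(1-1/s)u-1}$ and $\Pr(\xi\ge u)\ge e^{-u-1}$, so we can take $u_0=O(m)$. In each case $\eta\ge e^{-Cm}$.

**(b)** Let $\omega(r)=\sup_t\Pr(t\le\xi\le t+r)$. Given $F_{-i}(X)$, confining $V$ to an interval of length $cr$ confines $U$ to an interval of length $r$. So $V$ falls in any such interval with $P_1$-probability at most $\omega(r/s)$. Its $Q_0$-probability of doing so is then at most $\omega(r/s)+\tau$.

Apply the same argument to $h'$ under $Q_0$. It shows that $U$ falls in any interval of length $c^2r$ with $Q_0$-probability at most $\omega(r/s)+\tau$. Passing to $P_0$ gives
$$2\tau\ge\omega(c^2r)-\omega(r/s)\qquad\text{for all }r>0.$$
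The function $\omega$ is nondecreasing with limits $0$ and $1$, and $c^2>1/s$. The right side is therefore positive for some $r$, and it does not depend on $m$.

**(c)** Take $d=m$, $f=0$ and standard Gaussian noise, and scale every node. Put $b=\sqrt{s^2-1}\le L$, $z=(x_3,\dots,x_m)$ and
$$\rho(z)=2^{-1/2}\max\big\{0,\ \tfrac{1+s}2\sqrt{m-2}-\|z\|\big\}.$$
Let $[t]_\rho$ denote $t$ clipped to $[-\rho,\rho]$. Define
$$g(x)=\big(b[x_2]_{\rho(z)},\ -b[x_1]_{\rho(z)},\ 0,\dots,0\big).$$
Since $|[t]_\rho-[t']_{\rho'}|\le\max\{|t-t'|,|\rho-\rho'|\}$ and $\rho$ is $2^{-1/2}$-Lipschitz, we have $g\in\mathcal F_L$. The rival has mechanism $g$, noise $N(0,s^2)$ at nodes $1$ and $2$, and standard Gaussian noise elsewhere. It scales only nodes $3,\dots,m$.

By Gaussian concentration, outside events of probability $e^{-\Omega(m)}$, we have $G(X)=(X_1-bX_2,\,X_2+bX_1,\,X_3,\dots,X_m)$ under $P_0$, and $G(X)=X$ under $P_1$. In each case, the right side has exactly the rival's noise law. Since $G$ is a bijection, $\tau\le e^{-\Omega(m)}$.

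**(d)** Use Lemma A.2 with $k=2$. For $i=1,2$, take mechanism $B^{(i)}$, noise $\xi e_i$ and target $i$. Both experiments give $X=\xi p$ before the intervention and $X=s\xi p$ after it. ∎

### B.5 Proof of Theorem 3.5

**The case $L<\ell$.** Enlarge $\mathcal C_L$ by allowing non-target variances to be zero. By the Arzelà–Ascoli theorem, the parameter set for each $I$ is then compact, with locally uniform convergence for $f$.

Suppose the parameters converge, and couple the noises through the same standard Gaussian vector. In either environment, the solutions satisfy
$$\|X^{(t)}-X\|\le\frac{\|f^{(t)}(X)-f(X)\|+\|\epsilon^{(t)}-\epsilon\|}{1-L}\longrightarrow0.$$
So the set $K_I$ of pairs $(P_0,P_1)$ with target set $I$ is compact in the bounded-Lipschitz metric. Of two distinct target sets, one contains a node that the other omits. Theorem 3.4(a) thus shows that the sets $K_I$ are disjoint. They are finitely many, so their mutual distances are bounded below by a positive number.

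By (1), second moments are uniformly bounded over the class. Partitioning a large ball into finitely many small cells shows that the empirical measures converge in probability in this metric, uniformly over the class. Choosing the $K_I$ nearest to the empirical pair is therefore uniformly consistent.

**The case $L>\ell$.** It suffices to treat three nodes and one target, since isolated targets can be added. We hide a small noise behind a rough regression function, a device familiar from variance estimation (Wang et al., 2008).

Take $p=(1,1,\ell)$ and $B^{(1)},B^{(2)}$ from Lemma A.2. The map $Mx=(x_2-x_1,\,x_3-\ell x_1)$ has kernel $\mathbb Rp$. The two rows of $\mathrm{Id}-B^{(i)}$ other than row $i$ are linearly independent and annihilate $p$. They therefore equal $N_iM$ for an invertible $2\times2$ matrix $N_i$.

For small $h>0$, partition $\mathbb R$ into cells of length $h^{1/3}$. Call a cell with its last $h^{2/3}$ removed a *plateau*. Let $\zeta:\mathbb R\to\mathbb R^2$ be constant on each plateau, with independent values uniform on $[0,h]^2$, and interpolate linearly between plateaus. Then $\zeta$ is $\sqrt2h^{1/3}$-Lipschitz. For $i=1,2$, define
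$$f^{(i)}_i=0,\qquad f^{(i)}_{-i}(x)=(B^{(i)}x)_{-i}+N_i\zeta(x_i).$$
Let $i$ be the target, and give the other two noises standard deviation $h^2$. For small $h$, every realization of this experiment belongs to $\mathcal C_L$. Its solution satisfies
$$X_i=\epsilon_i,\qquad MX=\zeta(\epsilon_i)+N_i^{-1}\epsilon_{-i},$$
with $\epsilon_i$ replaced by $s\epsilon_i$ after the intervention.

Fix $n$, let $h\to0$, and average the law of the dataset over $\zeta$. With probability tending to one, the $2n$ values of $X_i$ lie in distinct plateaus. Given such values, the corresponding values of $\zeta$ are independent and uniform on $[0,h]^2$. Adding the terms $N_i^{-1}\epsilon_{-i}$ changes their joint law by $O(nh)$ in total variation.

So, up to $o(1)$ in total variation, the samples are independent, $X_i$ is Gaussian with variance $1$ or $s^2$, and $MX$ is independent of $X_i$ and uniform on $[0,h]^2$. For $i=2$, the variable $X_1=X_2-(MX)_1$ is, given $MX$, a Gaussian shifted by at most $h$. Removing this shift costs another $O(nh)$.

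Since $(X_1,MX)$ determines $X$, the two averaged dataset laws are at distance $o(1)$. Every estimator thus has average error at least $1/2-o(1)$. Letting $h\to0$ proves the claim. ∎

### B.6 Faithfulness of the Three-Cycle

Let $C$ indicate the environment in Section 4.1, with both values having positive probability. We show that no two of $C,X_1,X_2,X_3$ are independent given any subset of the others. This implies $\sigma$-faithfulness for both experiments.

The entries of $\delta$ are nonzero, and their ratios lie in $\{1/2,1,2\}$. The coefficient for regressing one coordinate on another is $\pm2/7$. Also, $\Sigma^{-1}\delta=\frac34\delta$ has no zero entry. The conditional mean of $X_a$ given zero, one or two other coordinates therefore depends on $C$.

Neither $\Sigma$ nor $\Sigma^{-1}$ has a zero entry. Hence $X_a$ and $X_b$ are dependent given $C$, with or without the third coordinate.

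Finally, suppose we do not condition on $C$. The log-density of $(X_a,X_b)$, or of all three coordinates, is then a Gaussian log-density plus $\log(1+e^{t(x)})$ plus a constant, where $t$ is affine and nonconstant. As $t(x)\to-\infty$, its mixed derivative in $x_a$ and $x_b$ tends to the nonzero Gaussian value. So the density does not factorize. ∎
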